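# On Nearly Uncorrelated Monotone Boolean Functions under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $n$ single variable functions are fair, monotone and pairwise uncorrelated. We ask how small the correlations can be kept when more than $n$ such functions are required.

We prove that the smallest possible value of the largest correlation among $n+k$ fair monotone functions of $n$ variables is
$$\Theta\left(\frac{\min\{k,\log n\}\cdot\log n}{n}\right)$$
for all $1\le k\le 2^{\mathrm{poly}(n)}$. Thus a correlation of at most $c(\log n)^2/n$ leaves room for only $n+O(\log n)$ functions if the constant $c$ is small, and for exponentially many if it is large.

The proof rests on two further results. The first strengthens Harris' inequality by a factor expressed in conditional entropies. The second says that among sufficiently many (but constantly many) fair monotone functions with influences $O(\log n/n)$, some two have correlation $\Omega((\log n)^2/n)$. For a single pair, the best possible bound is $\Omega(\log n/n)$.

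*Key words:* monotone Boolean functions, correlation inequalities, influences, Harmonic analysis, entropy

## 1 Introduction

A function $f:\{0,1\}^n\to\{0,1\}$ is *monotone* if raising an input bit never lowers its value, and *fair* if $\Pr[f(x)=1]=1/2$ for a uniformly chosen $x$. The *correlation* of $f$ and $g$ is $\mathrm{cor}(f,g)=1-2\Pr[f(x)\ne g(x)]$. By Harris' inequality [9], two fair monotone functions never have negative correlation, and the functions $x_1,\dots,x_n$ attain the value zero on every pair.

Let $\kappa(n,m)$ be the least $\varepsilon$ for which there is a list of $m$ fair monotone functions of $n$ variables with all pairwise correlations at most $\varepsilon$. How does $\kappa(n,m)$ grow once $m$ exceeds $n$? As far as we know, this question has not been considered before.

The question is the packing counterpart of a covering problem in weak learning. Settling a conjecture of Blum, Burch and Langford [4], Amano and Maruoka [1] showed that no fair monotone function is less correlated with the majority function than $x_1$ is. They also showed that small influences force large average sensitivity, and proposed to use the single variables together with majority as hypotheses. O'Donnell and Wimmer [16] proved that this works: a fair monotone function has correlation $\Omega(n^{-1/3})$ with a variable or $\Omega(\log n/\sqrt n)$ with majority. By the Cauchy–Schwarz inequality, many functions correlated with majority must be correlated with one another. In this way [1] gives $\kappa(n,2n)=\Omega(1/n)$, and [16] gives $\kappa(n,n+k)=\Omega((\log n)^2/n)$ once $k$ is a large multiple of $n/(\log n)^2$.

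Our main result (Theorem 9) is that
$$\kappa(n,n+k)=\Theta\left(\min\{k,\log n\}\,\frac{\log n}{n}\right)\qquad\text{for }1\le k\le 2^{\mathrm{poly}(n)}.$$
In particular, the value $(\log n)^2/n$ is already reached at $k=\log n$. For $k=1$, and a list containing $x_1,\dots,x_n$, the lower bound is the theorem of Kahn, Kalai and Linial [10] for fair monotone functions.

The main obstacle is a logarithmic loss in the known correlation inequalities. Talagrand [18] proved that monotone functions have covariance $\Omega(W/\log(e/W))$, where $W$ is the inner product of their vectors of influences. Refinements were given by Kalai, Keller and Mossel [11] and by Eldan [7]. For fair functions with influences $\Theta(\log n/n)$, Talagrand's bound is $\Omega(\log n/n)$, and the tribes function [3] and its dual show that this is tight [12]. Keller [12] removed the logarithm on average over a family. His average includes the pairs $(f,f)$, however, and these dominate in a small family. Our second result (Theorem 5) removes the logarithm for some pair of *different* members, even in a family of constant size.

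The tool behind this is an entropy version of Harris' inequality (Theorem 1). Its starting point comes from the proof of Chvátal's conjecture by Chang, Liu and Liu [6] (see also [8]), where the size of an intersection of monotone families is treated as a dimension. They estimate a sum of squares and obtain a bound in terms of squared Fourier coefficients, which cannot distinguish a fair function from its dual. We estimate a von Neumann entropy, and the resulting bound does distinguish them.

## 2 Relationship between Entropy and Correlation

We write $[n]=\{1,\dots,n\}$, and $\sharp B$ for the size of $B$. For functions on $\{0,1\}^n$, the symbols $E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the uniform distribution. If $f$ or $g$ is fair, then $\mathrm{cor}(f,g)=4\,\mathrm{Cov}(f,g)$. Let $\partial_i g=g|_{x_i=1}-g|_{x_i=0}$. The *influence* of $x_i$ on a Boolean function $f$ is $I_i(f)=E|\partial_if|$. It equals $\mathrm{cor}(f,x_i)$ when $f$ is monotone.

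For $B\subseteq[n]$, let $E_Bg$ be the function obtained by averaging $g$ over the variables in $B$. Harris' inequality says that monotone real valued functions have nonnegative covariance. Applying it with the variables outside $B$ fixed gives, for monotone $f$ and $g$,
$$\mathrm{Cov}(f,g)\ge\mathrm{Cov}(E_Bf,E_Bg).\tag{1}$$

Shannon entropy $H$ is measured with natural logarithms. We put $\eta(t)=-t\ln t$ and $h(t)=\eta(t)+\eta(1-t)$. For random vectors $X,Y\in\{0,1\}^n$, define
$$a_i=\ln2-H(X_i\mid X_1,\dots,X_{i-1}),\qquad b_i=\ln2-H(Y_i\mid Y_{i+1},\dots,Y_n).\tag{2}$$
Observe that the two vectors are read in opposite orders.

**Theorem 1** *Let $f$ and $g$ be monotone Boolean functions, neither identically zero. Let $X$ and $Y$ be uniform on $f^{-1}(1)$ and $g^{-1}(1)$, respectively. Then*
$$E[fg]\ge E[f]\,E[g]\,\exp\Big(\frac23\sum_{i=1}^na_ib_i\Big).$$

For a positive semidefinite matrix $\omega$ of trace 1, the *von Neumann entropy* $S(\omega)$ is the Shannon entropy of its eigenvalues. It is at most $\ln\operatorname{rank}\omega$. We need the following special case of the monotonicity of quantum relative entropy.

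**Lemma 2 (Lindblad [14])** *Let $\omega_0,\omega_1$ be positive semidefinite matrices of trace 1, and let $p_0,p_1\ge0$ have sum 1. Fix a partition of the index set. The quantity*
$$S(p_0\omega_0+p_1\omega_1)-p_0S(\omega_0)-p_1S(\omega_1)$$
*does not increase when the entries outside the diagonal blocks are replaced by zero in both matrices.* □

Let $G(x,y)=\prod_i(-1)^{(1-x_i)(1-y_i)}$. For distributions $p,q$ on $\{0,1\}^n$, define unit vectors $v_x$ and a matrix $\omega(p,q)$ by
$$v_x(y)=\sqrt{q(y)}\,G(x,y),\qquad \omega(p,q)=\sum_xp(x)\,v_xv_x^{T}.$$

**Lemma 3** *If $X$ and $Y$ have distributions $p$ and $q$, then, with the notation (2),*
$$S(\omega(p,q))\ge\sum_{i=1}^n\Big(\ln2-a_i-b_i+\frac23a_ib_i\Big).$$

**PROOF.** We begin with a numerical inequality. For $0\le r\le1$, let
$$\psi(r)=\ln2-h\Big(\frac{1+\sqrt r}{2}\Big)=\sum_{j\ge1}\frac{r^j}{2j(2j-1)}.$$
Put $r=s+t-st$. The function $\psi(s)+\psi(t)-\psi(r)$ vanishes when $st=0$. For $0\le s,t<1$, its mixed derivative in $s$ and $t$ is
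$$\psi'(r)-(1-r)\psi''(r)=\sum_{j\ge0}\frac{(j+1)r^j}{(2j+1)(2j+3)}\ge\frac13.$$
Convexity gives $\psi(s)\le s\ln2$. Hence, for $0\le s,t\le1$,
$$\psi(s)+\psi(t)-\psi(s+t-st)\ge\frac{st}3\ge\frac23\psi(s)\psi(t).\tag{3}$$

We prove the lemma by induction on $n$, the case $n=0$ being trivial. For $e\in\{0,1\}$, let $p_e=\Pr[X_1=e]$, and let $p^e$ be the distribution of $(X_2,\dots,X_n)$ given $X_1=e$ (arbitrary if $p_e=0$). Let $q'$ be the distribution of $Y'=(Y_2,\dots,Y_n)$. Then $\omega(p,q)=p_0\omega_0+p_1\omega_1$, where
$$\omega_e=\sum_{x'}p^e(x')\,v_{(e,x')}v_{(e,x')}^T.$$
The inner product of $v_{(e,x')}$ and $v_{(e,x'')}$ is $\sum_{y'}q'(y')G(x',y')G(x'',y')$. So the vectors defining $\omega_e$ and $\omega(p^e,q')$ have the same Gram matrix, and $S(\omega_e)=S(\omega(p^e,q'))$. By induction, $p_0S(\omega_0)+p_1S(\omega_1)$ is at least the sum of the required terms with $i\ge2$.

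It remains to bound $\Delta=S(\omega(p,q))-p_0S(\omega_0)-p_1S(\omega_1)$ by the term with $i=1$. Apply Lemma 2 to the partition according to $y'$. The block of $\omega_e$ indexed by $y'$ is $q'(y')u_eu_e^T$, where
$$u_0=(-\sqrt{q_0},\sqrt{q_1})^T,\quad u_1=(\sqrt{q_0},\sqrt{q_1})^T,\quad q_j=\Pr[Y_1=j\mid Y'=y'].$$
The entropy of $q'$ cancels, and we obtain
$$\Delta\ge\sum_{y'}q'(y')\,S(p_0u_0u_0^T+p_1u_1u_1^T).$$
Put $s=(p_1-p_0)^2$ and $t=(q_1-q_0)^2$. The $2\times2$ matrix above has trace 1 and determinant $(1-s)(1-t)/4$, so its entropy is $\ln2-\psi(s+t-st)$. Moreover $\psi(s)=a_1$, and the average of $\psi(t)$ over $y'$ is $b_1$. Thus (3) gives $\Delta\ge\ln2-a_1-b_1+\frac23a_1b_1$. □

**PROOF. (of Theorem 1)** Checking one coordinate at a time, we see that
$$G(x,y)=\sum_{z:\ z\ge x,\ z\ge y}(-2)^{\sharp\{i\mid z_i=0\}}.$$
If $f(x)=g(y)=1$, then every $z$ in this sum satisfies $f(z)=g(z)=1$. Each $z$ contributes a matrix of rank at most one. So the submatrix of $G$ on $f^{-1}(1)\times g^{-1}(1)$ has rank at most $2^nE[fg]$. The same bound holds for the rank of $\omega(p,q)$, where $p,q$ are the distributions of $X,Y$. By Lemma 3,
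$$\ln E[fg]\ge-\sum_ia_i-\sum_ib_i+\frac23\sum_ia_ib_i.$$
The chain rule gives $\sum_ia_i=-\ln E[f]$ and $\sum_ib_i=-\ln E[g]$. □

We will use Theorem 1 on small sets of variables. For a Boolean function $f$ and $B\subseteq[n]$, define
$$H_f^+(B)=E[\eta(E_Bf)],\qquad H_f^-(B)=E[\eta(1-E_Bf)].$$
Informally, the first quantity dominates when $f$ uses $B$ like an AND gate, and the second when $f$ uses it like an OR gate. For $i\notin B$, let $H_f^\pm(i\mid B)=H_f^\pm(B\cup\{i\})-H_f^\pm(B)$. If $X$ is uniform on $f^{-1}(1)$, its coordinates outside $B$ have density $E_Bf/E[f]$ with respect to the uniform distribution. It follows that
$$H_f^+(i\mid B)=E[f]\,\big(\ln2-H(X_i\mid X_j,\ j\notin B\cup\{i\})\big).\tag{4}$$
Hence $H_f^+(i\mid B)$ is nonnegative and nonincreasing in $B$, and it is at most $H^+_f(i\mid\emptyset)\le I_i(f)$. The same holds for $H_f^-=H^+_{1-f}$.

For $i\in Q\subseteq[n]$ and $0\le\sigma\le1$, let $m_f^\pm(i,Q,\sigma)$ be the expectation of $H_f^\pm(i\mid B)$, where $B$ contains each element of $Q\setminus\{i\}$ independently with probability $\sigma$. This number lies in $[0,I_i(f)]$ and is nonincreasing in $Q$. Its sum over $i\in Q$ is the derivative in $\sigma$ of the expectation of $H_f^\pm$ on a $\sigma$-random subset of $Q$. Therefore
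$$\int_0^1\sum_{i\in Q}m_f^\pm(i,Q,\sigma)\,d\sigma=H_f^\pm(Q).\tag{5}$$

**Corollary 4** *For monotone Boolean functions $f,g$, any $Q$ and $\sigma$, and either sign (the same for both functions),*
$$\mathrm{Cov}(f,g)\ge\frac{2\sigma}3\sum_{i\in Q}m_f^\pm(i,Q,\sigma)\,m_g^\pm(i,Q,\sigma).$$

**PROOF.** Fix $J\subseteq Q$. Let $f'$ and $g'$ be obtained from $f$ and $g$ by two independent uniform assignments to the variables outside $J$. By (1), $\mathrm{Cov}(f,g)$ is at least the expectation of $\mathrm{Cov}(f',g')$. Theorem 1, equation (4) and $e^t-1\ge t$ give
$$\mathrm{Cov}(f',g')\ge\frac23\sum_{i\in J}H_{f'}^+(i\mid J_{>i})\,H_{g'}^+(i\mid J_{<i}),$$
where $J_{>i}$ and $J_{<i}$ are the parts of $J$ above and below $i$. This also holds if $f'$ or $g'$ is identically zero. Averaging over the assignments replaces $f',g'$ by $f,g$ on the right.

Now let $J$ be a $\sigma$-random subset of $Q$. The event $i\in J$ and the sets $J_{>i}$, $J_{<i}$ are independent, and each of the two factors has expectation at least the corresponding $m^+$. This proves the claim for the sign $+$. For the sign $-$, apply it to the duals $1-f(\bar x)$ and $1-g(\bar x)$, where $\bar x$ is the bitwise complement of $x$. □

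## 3 Correlations among Functions with Small Influences

From now on $L=\ln n$, and $n$ is larger than a suitable absolute constant. All $o(\cdot)$ terms are uniform in the functions under consideration.

**Theorem 5** *There is a constant $c>0$ with the following property. Let $1\le k\le L$ and $U\subseteq[n]$. Let $f_1,\dots,f_k$ be fair monotone functions of $n$ variables such that, for every $a$,*
$$\sum_{i\in U}I_i(f_a)\le\frac14\qquad\text{and}\qquad I_i(f_a)\le\frac{ckL}{n}\quad\text{for all }i\notin U.$$
*Then $k\ge2$, and $\mathrm{cor}(f_a,f_b)\ge cL^2/n$ for some $a\ne b$.*

With $U=\emptyset$, the theorem applies to any $\lceil C/c\rceil$ functions whose influences are at most $CL/n$, where $C$ is a constant. The exceptional set $U$ is needed in Section 4.

The proof has three stages. We first restrict each function at random, so that few relevant variables remain. We next divide these variables into blocks, in such a way that the variables shared by two functions usually lie in a single block of each. Finally, we show that the blocks carry total entropy $\Omega(L)$, and Corollary 4 converts this entropy into correlation.

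Let $g=\sum_A\hat g_A\chi_A$ be the Fourier expansion of $g$, where $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$, and let $T_\rho g=\sum_A\rho^{\sharp A}\hat g_A\chi_A$. Put
$$V_B(g)=E[(g-E_Bg)^2]=\sum_{A\cap B\ne\emptyset}\hat g_A^2.$$
This quantity is subadditive in $B$. It satisfies $V_B(g)\le\frac14\sum_{i\in B}E[(\partial_ig)^2]$ and $V_B(g)\le2V_B(g')+2E[(g-g')^2]$.

**Lemma 6 (Kahn, Kalai, Linial [10, Lemma 3.4])** *If $g$ takes values in $\{-1,0,1\}$ and $t=\Pr[g\ne0]$, then $E[g\,T_\rho g]\le t^{2/(1+\rho)}$ for $0\le\rho\le1$.* □

For a Boolean function $g$ and $t=I_i(g)$, the lemma gives
$$\sum_{A\ni i}\frac{\hat g_A^2}{\sharp A}=\frac14\int_0^1E[\partial_ig\,T_\rho\partial_ig]\,d\rho\le\frac14\int_0^1t^{1+(1-\rho)/2}d\rho\le\frac{t}{2\ln(1/t)}.$$
Summing over $i$ outside a set $Z$ yields a form of an inequality of Talagrand [17]:
$$\mathrm{Var}(g)-V_Z(g)\le\sum_{i\notin Z}\frac{I_i(g)}{2\ln(1/I_i(g))}.\tag{6}$$

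The next lemma is a variant of Keller's entropy version [13] of the theorem of Bourgain et al. [5]. We include their sorting argument because we need the additional set $Z$.

**Lemma 7** *There is a constant $c_0>0$ such that the following holds. Let $g$ be Boolean, and let $B_1,\dots,B_r,Z$ partition $[n]$. If $\sum_{i\in B_j}I_i(g)\le\gamma$ for every $j$, where $0<\gamma<1$, then*
$$\sum_{j=1}^r\big(H_g^+(B_j)+H_g^-(B_j)\big)\ge c_0\ln(1/\gamma)\,\big(\mathrm{Var}(g)-V_Z(g)\big).$$

**PROOF.** Regard the assignments to a block $B$ as integers in binary. To *sort* $g$ in $B$, rearrange its values in nondecreasing order for each fixed assignment outside $B$. This preserves $E_Bg$ and $\mathrm{Var}(g)$.

If $B'$ is disjoint from $B$ and $\xi$ is concave, sorting in $B$ does not increase $E[\xi(E_{B'}g)]$. To see this, fix the variables outside $B\cup B'$ and view $g$ as a matrix whose columns are the assignments to $B$. After the rows are sorted, the last $t$ columns contain at least as many ones as any $t$ columns did before. So the new column averages majorize the old ones, which proves the claim. Sorting also preserves pointwise inequalities between rows, and therefore keeps previously sorted blocks sorted.

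Sort in $B_1,\dots,B_r$ in turn, and call the result $g'$. Taking $\xi=h$ and $\xi(t)=t(1-t)$, we see that neither $H^++H^-$ nor $V$ has increased on any part of the partition.

Fix the variables outside a block $B$, and let $\beta\le1/2$ be the probability of the less frequent value of $g'$. The $j$-th most significant bit of $B$ then has influence at most $\min\{2\beta,2^{1-j}\}$. These bounds sum to $O(h(\beta))$. Averaging, we get
$$\sum_{i\in B}I_i(g')=O\big(H_g^+(B)+H_g^-(B)\big).$$
Since $2\beta\le4\beta(1-\beta)$, we also have $I_i(g')\le4V_B(g')\le4V_B(g)\le\gamma$ for $i\in B$. Now apply (6) to $g'$. □

We turn to the random restriction. Following derivatives as martingales is a familiar method in this area (see, e.g., [7]). Here we read only variables whose current influence is small. Set
$$\theta=n^{-1/4},\qquad K=L^{27}.$$
A restriction of $f$ is regarded as a function of all $n$ variables, and $\mathbf E$ denotes expectation over the choice of the restriction.

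**Lemma 8** *Let $f$ be fair and monotone, with $\sum_{i\in U}I_i(f)\le1/4$ and $I_i(f)\le L^2/n$ for $i\notin U$. There are a random restriction $\varphi$ of $f$, a random set $J\subseteq[n]\setminus U$, and random weights $w_i$ vanishing outside $J$, such that:*

(a) *$\mathrm{Cov}(f,g)\ge\mathbf E\,\mathrm{Cov}(\varphi,g)$ for every monotone $g$;*

(b) *$w_i\ge\max\{\theta,I_i(\varphi)\}$ for $i\in J$, and $\mathbf E\,w_i\le2I_i(f)$ for all $i$;*

(c) *$\mathbf E[w_iw_j]\le K/n^2+C_{ij}$ for all $i,j$, where $(C_{ij})$ is a fixed symmetric nonnegative matrix with $\sum_{i,j}C_{ij}\le K\theta$;*

(d) *$\mathbf E[\mathrm{Var}(\varphi)-V_{[n]\setminus J}(\varphi)]\ge3/16-o(1)$.*

**PROOF.** Let $\delta=L^{-3}$ and $u=T_{1-\delta}f$. Since $\sum_iI_i(f)\le2L^2$,
$$E[(f-u)^2]\le\delta\sum_A\sharp A\cdot\hat f_A^2=\frac\delta4\sum_iI_i(f)=o(1).\tag{7}$$
The value $u(x)$ is the mean of $f(y)$, where $y$ is obtained from $x$ by flipping each bit independently with probability $\delta/2$. Likewise, $\partial_iu(x)$ is $1-\delta$ times the mean of $\partial_if(y)$. In particular, $0\le\partial_iu\le1$ and $E[\partial_iu]\le I_i(f)$.

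The bits $y_i$ have variance $v=\frac\delta2(1-\frac\delta2)\ge\delta/4$. The covariance of $f(y)$ with $y_i$ is $v$ times the mean of $\partial_if(y)$. Bessel's inequality therefore gives
$$\sum_i(\partial_iu(x))^2\le\frac1{4v}\le\frac1\delta.$$
Flipping a bit of $x$ changes the probability of each $y$ by a factor of at most $2/\delta$. Hence $|\partial_i\partial_ju|\le(2/\delta)\,\partial_ju$ at every point. Put $z_i=(\partial_iu)^3$. These two bounds and the inequality $|s^3-t^3|\le\frac32|s-t|(s^2+t^2)$ give, at every point,
$$\sum_i|\partial_jz_i|\le6L^6\,\partial_ju.\tag{8}$$

Choose $x$ uniformly, and write $\langle g\rangle$ for the conditional expectation of $g(x)$ given the bits read so far. As long as there is an unread $j\notin U$ with $\langle\partial_jf+\partial_ju\rangle<\theta$, read $x_j$ for the smallest such $j$. When this procedure stops, let $\varphi$ be the resulting restriction of $f$, and put
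$$p_i=\langle\partial_if+\partial_iu\rangle,\qquad q_i=\langle z_i\rangle.$$
Let $J$ consist of the unread $i\notin U$ with $q_i\ge p_i/L^6$. Set $w_i=p_i$ for $i\in J$. Property (b) is immediate.

For monotone $f'$ and $g$ we have
$$\mathrm{Cov}(f',g)-\mathrm{Cov}(E_{\{j\}}f',g)=\tfrac14E[\partial_jf'\,\partial_jg]\ge0.$$
Since $E_{\{j\}}f'$ is the average of the two restrictions of $f'$ at $x_j$, applying this at each step proves (a).

For every $g$, the process $\langle g\rangle$ is a martingale, and reading $x_j$ changes it by $(x_j-\frac12)\langle\partial_jg\rangle$. Let $r_j$ be the value of $\langle\partial_ju\rangle$ just before $x_j$ is read, and let $r_j=0$ if it is never read. Then $r_j\le\theta$, and optional stopping gives $\mathbf E\,r_j\le I_j(f)$. Thus
$$\mathbf E\sum_jr_j^2\le2\theta L^2.\tag{9}$$
By the orthogonality of martingale increments, (8) and (9),
$$\sum_{i,i'}\big|\mathbf E[q_iq_{i'}]-\mathbf E q_i\,\mathbf E q_{i'}\big|\le\frac14\,\mathbf E\sum_j(6L^6r_j)^2\le18\,\theta L^{14}.$$
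Let $C_{ii'}$ be $L^{12}$ times the summand on the left. We have $w_i\le L^6q_i$, and $\mathbf E q_i\le L^2/n$ for $i\notin U$. This proves (c).

By (9), the final value of $\langle u\rangle$ has variance $o(1)$. By (7), so does that of $\langle f\rangle$. Hence $\mathbf E\,\mathrm{Var}(\varphi)=1/4-o(1)$. The complement of $J$ consists of the variables that were read, the set $U$, and a remaining set $Z$. The function $\varphi$ does not depend on the first of these, and $\mathbf E\,V_U(\varphi)\le\frac14\sum_{i\in U}I_i(f)\le1/16$. For $i\in Z$, the Cauchy–Schwarz inequality gives $\langle(\partial_iu)^2\rangle\le\sqrt{p_iq_i}\le p_i/L^3$. Comparing $\varphi$ with the restriction of $u$, we obtain
$$\mathbf E\,V_Z(\varphi)\le\frac1{2L^3}\sum_i\mathbf E\,p_i+2E[(f-u)^2]=o(1).$$
This proves (d). □

The blocks in the following proof are built by the ball growing method of Awerbuch [2].

**PROOF. (of Theorem 5)** We will choose $c\le1$, so that Lemma 8 applies. Apply it independently to $f_1,\dots,f_k$, obtaining $\varphi_a$, $J_a$, $w^a$ and $C^a$.

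*A graph on the variables.* Let $D=L^{30}$. Call distinct $i,j$ *linked* if $\sum_aC^a_{ij}>\theta/(nD)$. By (c), there are at most $kKnD\le nD^2$ ordered linked pairs. Discard the at most $n/D$ indices that are linked to more than $D^3$ others, and let $\Gamma$ be the graph of links on the remaining indices. This graph is not random. Let $R=\lceil L^{2/3}\rceil$, and let $N(i)$ be the ball of radius $R$ around $i$ in $\Gamma$. Then $\sharp N(i)\le(D^3+1)^R=n^{o(1)}$.

*The blocks.* Fix $a$, and write $w(P)=\sum_{i\in P}w_i^a$. By (b), the discarded indices have expected weight at most $2L^2/D$. By (c),
$$\mathbf E\sum_{i\in\Gamma}w_i^a\,w(N(i))\le Kn^{-1+o(1)}+K\theta\le2K\theta.$$
Let $P$ be the set of vertices $i$ of $\Gamma$ such that $i\in J_a$ and $w(N(i))\le D\theta$. The two estimates show that
$$\mathbf E\,w(J_a\setminus P)\le(2L^2+2K)/D=o(1).$$

One *round* processes $P$ as follows. Take the smallest index $i$ still present, and let $P_r$ be the set of indices still present whose distance from $i$ in $\Gamma$ is at most $r$. We have $w(P_0)\ge\theta$, $w(P_R)\le D\theta$ and $(1+L^{-1/2})^R>D$. So there is a least $r<R$ with
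$$w(P_{r+1})\le(1+L^{-1/2})\,w(P_r).$$
Declare $P_r$ a block, put $P_{r+1}\setminus P_r$ aside, and remove $P_{r+1}$. Repeat until nothing is left.

Each block has weight at most $D\theta$, and no edge of $\Gamma$ joins two blocks of the round. The weight put aside is at most $L^{-1/2}w(P)$. Perform four more rounds, each on the set put aside by the preceding one. Since $\mathbf E\,w(P)\le2L^2$, the set left at the end has expected weight at most $2L^{-1/2}$.

Let $Z$ be the set of indices in $[n]$ belonging to no block. We have shown that $\mathbf E\,w(Z)=o(1)$. So (b) and (d) give $\mathbf E[\mathrm{Var}(\varphi_a)-V_Z(\varphi_a)]\ge1/8$. Apply Lemma 7 with $\gamma=D\theta\le n^{-1/5}$ and take expectations. It follows that we can fix one of the five rounds whose family of blocks $\mathcal B_a$ satisfies
$$\mathbf E\sum_{B\in\mathcal B_a}\big(H^+_{\varphi_a}(B)+H^-_{\varphi_a}(B)\big)\ge c_1L,\qquad c_1=c_0/200.\tag{10}$$
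The family $\mathcal B_a$ depends only on the $a$-th random restriction.

*A common sign and density.* Let $\mu^\pm_{a,i}(\sigma)=m^\pm_{\varphi_a}(i,B,\sigma)$ if $i\in B\in\mathcal B_a$, and let it be zero if $i$ lies in no block of $\mathcal B_a$. By (5) and (10),
$$\int_0^1\sum_{a,i}\mathbf E\big[\mu^+_{a,i}(\sigma)+\mu^-_{a,i}(\sigma)\big]\,d\sigma\ge c_1kL.$$
Since $\int_0^1\sigma^{-1/2}d\sigma=2$, there are a sign and a number $\sigma\in(0,1]$ for which
$$M:=\sum_{a,i}\mathbf E\,\mu^\pm_{a,i}(\sigma)\ge\frac{c_1kL}{4\sqrt\sigma}.\tag{11}$$
Fix them and omit them from the notation. Put $\alpha_{a,i}=\mathbf E\,\mu_{a,i}$. We have $0\le\mu_{a,i}\le w_i^a$, and hence $\alpha_{a,i}\le2ckL/n$.

*Two functions.* Let $a\ne b$, and let $Q$ be the set of indices covered by both $\mathcal B_a$ and $\mathcal B_b$. Call $i\in Q$ *bad* if some other $j\in Q$ is not linked to $i$. If $i$ is not bad, then in each of the two families the block containing $i$ contains all of $Q$. Since $m^\pm(i,Q,\sigma)$ is nonincreasing in $Q$, Corollary 4 gives
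$$\mathrm{Cov}(\varphi_a,\varphi_b)\ge\frac{2\sigma}3\Big(\sum_i\mu_{a,i}\mu_{b,i}-\sum_{i\text{ bad}}w_i^aw_i^b\Big).$$
Every $j\in Q$ satisfies $w_j^aw_j^b\ge\theta^2$. By independence and (c), the expectation of the last sum is therefore at most
$$\frac1{\theta^2}\sum_{\substack{i\ne j\\ \text{not linked}}}\Big(\frac K{n^2}+C^a_{ij}\Big)\Big(\frac K{n^2}+C^b_{ij}\Big)\le\frac1{\theta^2}\Big(\frac{K^2}{n^2}+\frac{2K^2\theta}{n^2}+\frac{K\theta^2}{nD}\Big)=o(1/n).$$
Using (a) twice, we conclude that
$$\mathrm{Cov}(f_a,f_b)\ge\frac{2\sigma}3\sum_i\alpha_{a,i}\alpha_{b,i}-o(1/n).\tag{12}$$

*Summation.* Suppose that $c\le c_1/16$. Then (11) gives $\alpha_{a,i}\le M/(2n)$, and so
$$\sum_{a\ne b}\sum_i\alpha_{a,i}\alpha_{b,i}=\sum_i\Big(\sum_a\alpha_{a,i}\Big)^2-\sum_{a,i}\alpha_{a,i}^2\ge\frac{M^2}{n}-\frac{M^2}{2n}=\frac{M^2}{2n}.$$
Together with (11) and (12), this yields
$$\sum_{a\ne b}\mathrm{Cov}(f_a,f_b)\ge\frac{\sigma M^2}{3n}-o(k^2/n)\ge\frac{c_1^2k^2L^2}{64\,n}.$$
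The sum is thus nonempty, and some pair has correlation at least $c_1^2L^2/(16n)$. The theorem follows with $c=\min\{1,c_1/16,c_1^2/16\}$. □

## 4 Largest Correlation among $n+k$ Fair Monotone Functions

We can now answer the question of Section 1.

**Theorem 9** *For every constant $d>0$ and all $1\le k\le2^{n^d}$,*
$$\kappa(n,n+k)=\Theta\left(\frac{\min\{k,\log n\}\cdot\log n}{n}\right).$$
*The lower bound holds for all $k\ge1$, with an absolute constant.*

For the lower bound, we must find functions satisfying the assumptions of Theorem 5 inside an arbitrary list. The following lemma is used to count them.

**Lemma 10** *Let $\mathcal F$ be a list of fair monotone functions with pairwise correlations at most $\varepsilon$, where $\varepsilon\ge0$. For $B\subseteq[n]$ and $\delta>0$,*
$$\sum_{f\in\mathcal F}\ \sum_{i\in B:\ I_i(f)\le\delta}I_i(f)\le\sqrt\delta\,\sharp B+\sharp\mathcal F\sqrt{3\varepsilon\,\sharp B}.$$

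**PROOF.** We may assume $B\ne\emptyset$. The Fourier expansion gives
$$\mathrm{cor}(f,g)=\sum_i\int_0^1E[\partial_if\,T_\rho\partial_ig]\,d\rho,$$
and all the integrands are nonnegative (cf. [11]). Let $\mathcal F_i$ consist of the members with $I_i(f)\le\delta$, and put $s_i=\sum_{f\in\mathcal F_i}I_i(f)$. The function $F=\sum_{f\in\mathcal F_i}\partial_if$ satisfies $E[F\,T_\rho F]\ge(E F)^2=s_i^2$. For $\rho\le1/3$, Lemma 6 bounds the diagonal terms of this expression by $\sum_{f\in\mathcal F_i}I_i(f)^{3/2}\le\sqrt\delta\,s_i$. Writing $s=\sum_{i\in B}s_i$, we get
$$(\sharp\mathcal F)^2\varepsilon\ge\frac13\sum_{i\in B}(s_i^2-\sqrt\delta\,s_i)\ge\frac{s\,(s-\sqrt\delta\,\sharp B)}{3\,\sharp B},$$
which implies the lemma. □

The upper bounds use two known constructions: the tribes of Ben-Or and Linial [3], and random monotone DNF formulas as in [18,4].

**Lemma 11** *For $1\le k\le L$ we have $\kappa(n,n+k)=O(kL/n)$. For every $m\ge2$ we have $\kappa(n,m)=O((\log(n\log m))^2/n)$.*

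**PROOF.** A monotone function with $|E[f]-1/2|\le\beta$ can be made fair by repeatedly switching a maximal zero or a minimal one. This preserves monotonicity, and changes its correlation with any function by at most $2\beta$.

For the first bound, let $t$ be the largest integer with $t2^t\le n/k$. Then $2^{-t}=O(kL/n)$. Take the OR of $s$ disjoint ANDs of $t$ variables, with the least $s$ that makes the mean at least $1/2$. We have $s\le2^t$, the mean is at most $1/2+2^{-t}$, and all influences are at most $2^{1-t}$. Making this function fair on its own variables leaves influences at most $2^{2-t}$. The required list consists of $x_1,\dots,x_n$ and $k$ copies of this function on disjoint sets of variables.

For the second bound, let $t=\lceil\log_2(32n^2\ln m)\rceil$. We may assume $t^2\le n/100$. A *random term* is the AND of a uniformly chosen set of $t$ variables. Let $q(x)$ be the probability that $x$ satisfies a random term, so that $E[q]=2^{-t}$. For two independent sets $A,A'$ of size $t$, the mean of $2^{\sharp(A\cap A')}$ is the expected number of subsets of $A$ contained in $A'$. This is at most $(1+t/n)^t$. Hence
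$$\mathrm{Var}(q)\le4^{-t}\big((1+t/n)^t-1\big)\le2\cdot4^{-t}t^2/n.$$
By Chebyshev's inequality, $q(x)\ge2^{-t-1}$ with probability at least $0.92$.

The OR of $s$ independent random terms accepts $x$ with probability $u(x)=1-(1-q(x))^s$. Choose the least $s$ with $E[u]\ge1/2$. Since $0.92(1-1/e)>1/2$, we have $s\le2^{t+1}$. Moreover $E[u]\le1/2+2^{-t}$ and $\mathrm{Var}(u)\le s^2\mathrm{Var}(q)\le8t^2/n$. So two independent formulas have expected correlation $E[(2u-1)^2]=O(t^2/n)$.

Take $m$ independent formulas. Replacing one term changes a formula on at most a $2^{1-t}$ fraction of the inputs. By the bounded differences inequality [15], each mean $E[f]$ and each distance $\Pr[f\ne g]$ deviates from its expectation by more than $1/n$ with probability at most
$$2\exp\big(-2^t/(8n^2)\big)\le2m^{-4}.$$
There are at most $m^2$ such quantities, so for some choice none of them deviates that much. Making the functions fair changes the correlations by $O(1/n)$. □

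**PROOF. (of Theorem 9)** Lemma 11 gives the upper bound. For the lower bound, consider $n+k$ fair monotone functions whose largest pairwise correlation is $\varepsilon$. We may assume $\varepsilon\le L^2/(1000n)$. By (1) with $B=[n]\setminus\{i\}$, any two members $f,g$ satisfy
$$I_i(f)\,I_i(g)\le\varepsilon.\tag{13}$$
Call $i$ *heavy* for $f$ if $I_i(f)>n^{-1/3}$. By (13), an index is heavy for at most one member.

Let $U$ be the set of indices whose influence on every member is at most $1/100$. For each $i\notin U$, delete the member on which $x_i$ has influence greater than $1/100$. The remaining list $\mathcal F$ satisfies $\sharp\mathcal F\ge\sharp U+k$, and (13) gives
$$I_i(f)\le100\,\varepsilon\qquad(f\in\mathcal F,\ i\notin U).\tag{14}$$
In particular, the members of $\mathcal F$ have all influences at most $1/100$, and their heavy indices lie in $U$.

We first show that $U$ is small. At most $\sharp U/2$ members of $\mathcal F$ have two or more heavy indices. Let $\mathcal F'$ consist of the others. For $f\in\mathcal F'$, inequality (6) with $Z=\emptyset$ gives
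$$\frac12\le\frac1{100}+\frac3L\sum_{i\text{ not heavy}}I_i(f),$$
so the last sum is at least $L/7$. Lemma 10, with $B=[n]$ and $\delta=n^{-1/3}$, yields
$$\sharp\mathcal F'\cdot L/7\le n^{5/6}+0.06\,L\cdot\sharp\mathcal F'.$$
Thus $\sharp\mathcal F'\le n^{5/6}$. From $\sharp U\le\sharp\mathcal F\le\sharp U/2+n^{5/6}$ we get $\sharp U\le2n^{5/6}$.

Apply Lemma 10 again, to $\mathcal F$ with $B=U$ and $\delta=1/100$. The average of $\sum_{i\in U}I_i(f)$ over $f\in\mathcal F$ is at most
$$\frac1{10}+\sqrt{6\varepsilon n^{5/6}}\le\frac18.$$
So at least half of the members of $\mathcal F$ satisfy $\sum_{i\in U}I_i(f)\le1/4$. Select $k'=\min\{\lceil k/2\rceil,\lfloor L\rfloor\}$ of them. If $100\varepsilon>ck'L/n$, we already have the required bound. Otherwise (14) shows that Theorem 5 applies to the selected functions, and $\varepsilon\ge cL^2/n$. □

Inverting Theorem 9 gives the jump described in the abstract.

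**Corollary 12** *There are constants $c_2,c_3>0$ such that, for $0\le\varepsilon\le c_2L^2/n$, the largest number of fair monotone functions with pairwise correlations at most $\varepsilon$ lies between $n+\lfloor c_2\varepsilon n/L\rfloor$ and $n+c_3\varepsilon n/L$. For every $d>0$ there is a constant $C_d$ such that this number is at least $2^{n^d}$ when $\varepsilon\ge C_dL^2/n$.* □

## 5 Concluding Remarks

Theorem 9 determines the order of $\kappa(n,m)$ whenever $\log m$ is polynomial in $n$. For larger $m$, Lemma 11 still gives $O((\log(n\log m))^2/n)$, but we have not proved a matching lower bound. We have also made no attempt to optimize the constants or the size of $n$ required. It would be interesting to know whether the jump in Corollary 12 takes place at $(C+o(1))(\ln n)^2/n$ for a single constant $C$.

The proof of Theorem 5 distinguishes two signs, represented by the tribes function and its dual. This suggests a sharper question. Among any three fair monotone functions that are invariant under transitive groups of permutations of the variables, must some two have correlation $\Omega((\log n)^2/n)$?
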